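\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\pr}{{\mathbb P}}
\newcommand{\ep}{{\mathbb E}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\bin}{{\rm Bin}}
\newcommand{\po}{{\rm Po}}
\newcommand{\nor}{{\rm N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A coupling proof of the negative binomial approximation in group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
In noiseless group testing, the COMP algorithm misclassifies exactly those non-defective items that lie in no negative test. For Bernoulli designs, Yu, Daly and Johnson bounded the total variation distance between the number of these `intruding' items and a negative binomial distribution. Their proof combines Stein's method for the negative binomial and gamma distributions with a Chernoff bound. We replace this part of the argument by one coupling. The resulting bound holds for the same parameters and is smaller: a factor greater than 2 becomes 2, and one error term disappears. We also give short direct proofs of the Poisson approximation estimates that the earlier proof quotes, so that the Berry--Esseen theorem is not needed.
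\end{abstract}

\section{Introduction to group testing}

Group testing, which goes back to Dorfman \cite{dorfman}, aims to find a few defective items in a large population by testing items in pools. In the noiseless model studied here, a pool tests positive exactly when it contains a defective item. The survey \cite{survey} describes the theory and its applications.

A simple way to choose all the pools in advance is the Bernoulli design, in which each item joins each pool independently with probability $p$. A simple way to decode the results is the COMP algorithm \cite{chan,kautz}, which clears every item seen in a negative test and declares the others defective. Its only errors are the non-defective items that it fails to clear. These are called intruding, and their number $G$ also determines the cost of Aldridge's conservative two-stage algorithm \cite{aldridge}, in which every uncleared item is retested individually.

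The main result of Yu, Daly and Johnson \cite[Theorem 3.8]{YDJ} is an explicit bound on the total variation distance between $G$ and a negative binomial random variable, under a Bernoulli design. Their proof first replaces $G$ by a Poisson mixture, using published estimates for Poisson approximation of the binomial. Most of the work lies in comparing this mixture with the negative binomial, which is a Poisson mixture with a gamma rate. For this they turn the negative binomial Stein operator into a gamma Stein operator, apply three bounds on solutions of the Stein equation, and control the tail of the gamma distribution by Chernoff bounds.

We keep their first step and replace all the rest by two observations. First, both mixtures can be read from the same Poisson process, so their distance is at most the expected difference between the two random rates. Second, the two rates have the same mean, so it is enough to count the outcomes in which the first exceeds the second. Since the first rate is bounded, the gamma tail never has to be estimated. This gives a half-page proof, from the same Poisson approximation estimates, of a slightly stronger theorem.

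The first observation is a known one. A bound for Poisson mixtures that includes it is given by K\"uck and Schuhmacher \cite[Theorem 3.5]{KS}, and Gr\"ubel and Stefanoski \cite[Lemma 4(b)]{GS} give its analogue for the Wasserstein distance. What we add is that, together with the second observation, it yields the whole bound of \cite{YDJ}. A different bound for negative binomial approximation of Poisson mixtures has recently been obtained through Stein's method by DeSalvo \cite[Theorem D]{desalvo}.

One of the estimates quoted in \cite{YDJ} is due to Weba \cite{weba}, and its numerical constant comes from Shevtsova's version of the Berry--Esseen theorem \cite{shevtsova}. So that no difficulty is left inside a citation, we prove all the required estimates directly. Apart from elementary facts, the paper then relies only on the inequalities of Pinsker and of Bretagnolle and Huber.

Section \ref{sec:notation} sets up the notation. Section \ref{sec:main} states the theorem and the Poisson approximation estimates. Section \ref{sec:implications} records the consequence for two-stage testing, and Section \ref{sec:conc} concludes. The theorem is proved in Appendix \ref{app:main} and the estimates in Appendix \ref{app:poisson}.

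\section{Notation and definitions} \label{sec:notation}

\subsection{Group testing setup}

There are $n$ items, of which a fixed set of $k$ are defective, and there are $T$ noiseless tests following a Bernoulli design with parameter $p$. Throughout, $1\le k<n$, $T\ge1$ and $0<p<1$. Logarithms are natural, and we write
\[
L=n-k,\qquad q_0=(1-p)^k,\qquad K=e^{Tpq_0}.
\]

\subsection{Basic properties of intruding items}

\begin{definition}
A non-defective item is \emph{intruding} if it belongs to no negative test. The number of intruding items is denoted by $G$.
\end{definition}

Let $M_0$ count the negative tests. The tests are negative independently with probability $q_0$. Given which tests are negative, each of the $L$ non-defective items avoids all of them independently with probability $(1-p)^{M_0}$. Hence, as in \cite{YDJ},
\begin{equation} \label{eq:mixture}
M_0\sim\bin(T,q_0),\qquad G\mid M_0\sim\bin\big(L,(1-p)^{M_0}\big).
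\end{equation}

\subsection{Distances between distributions}

We write $d_{TV}(X,Y)=\sup_A|\pr(X\in A)-\pr(Y\in A)|$, and use the same notation for distributions. This distance is at most $\pr(X\ne Y)$ under any coupling, and it cannot increase when the same random map is applied to $X$ and $Y$.

If $D$ is the Kullback--Leibler divergence of the distribution of $X$ from that of $Y$, the inequalities of Pinsker and of Bretagnolle and Huber (see \cite[Section 2.4]{tsybakov}) state, respectively, that
\begin{equation} \label{eq:pinsker}
d_{TV}(X,Y)\le\sqrt{D/2}
\qquad\mbox{and}\qquad
d_{TV}(X,Y)\le\sqrt{1-e^{-D}}.
\end{equation}

\section{Main results} \label{sec:main}

\subsection{Negative binomial approximation}

Let $Z$ have the negative binomial mass function
\[
\pr(Z=z)=\frac{\Gamma(z+r)}{\Gamma(r)\,z!}\,q^r(1-q)^z,\qquad z=0,1,2,\ldots,
\]
with parameters
\begin{equation} \label{eq:params}
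r=\frac{1}{e^{Tp^2q_0}-1},\qquad q=\frac{r}{r+\mu},\qquad\mbox{where }\mu=\frac LK.
\end{equation}
These are the parameters of \cite[Theorem 3.8]{YDJ}, where $q$ is written as $\mu/\sigma^2$ with $\sigma^2=\mu+\mu^2/r$.

Let $\widehat\Gamma(s,y)=\Gamma(s)^{-1}\int_y^\infty t^{s-1}e^{-t}\,dt$ be the normalised upper incomplete gamma function.\footnote{The definition displayed in \cite{YDJ} has the exponent $-s-1$. This is a misprint, since the proof there uses the standard function given here.} Define
\begin{align*}
\alpha(a)&=\frac{0.4748\left[\sqrt{1-a}\,(1+2a^2e^{-a})+a^2+(1-a)^2\right]}{\sqrt{a(1-a)}},\\
\delta&=2\min\left\{\frac{q_0}{4\sqrt{1-q_0}},\ \frac{\alpha(q_0)}{\sqrt T}+\frac{1}{\sqrt{2\pi e}}\log\frac{1}{\sqrt{1-q_0}}\right\},\\
J&=\int_0^1\left|\widehat\Gamma\left(\left\lceil\frac{\log x}{\log(1-p)}\right\rceil,Tq_0\right)-\widehat\Gamma(r,Krx)\right|dx.
\end{align*}

\begin{theorem} \label{thm:main}
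Consider $T\ge1$ noiseless tests under a Bernoulli design with $0<p<1$ and $1\le k<n$, and let $Z$ have the parameters \eqref{eq:params}. Then
\begin{equation} \label{eq:new}
d_{TV}(G,Z)\le\delta+e^{-Tpq_0}+2(n-k)J.
\end{equation}
In particular, we have the bound of \cite[Theorem 3.8]{YDJ}:
\begin{equation} \label{eq:old}
d_{TV}(G,Z)\le\delta+e^{-Tpq_0}+\frac{(2-q)(n-k)}{1-q}\left(e^{r+1}K^re^{-Kr}+J\right).
\end{equation}
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

The right-hand side of \eqref{eq:new} is always smaller than that of \eqref{eq:old}, because $(2-q)/(1-q)>2$. Either bound can exceed 1 for some choices of the parameters.

\subsection{Poisson approximation of the binomial}

The first two terms of \eqref{eq:new} come from the following known estimates, which are also the ones used in \cite{YDJ}.

\begin{proposition} \label{prop:poisson}
Let $m\ge1$ be an integer, let $0<a<1$, and put $d=d_{TV}(\bin(m,a),\po(ma))$. Then
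\begin{align}
d&\le a, \label{eq:po1}\\
d&\le\frac{a}{2\sqrt{1-a}}, \label{eq:po2}\\
d&\le\frac{2\alpha(a)}{\sqrt m}+\frac{2}{\sqrt{2\pi e}}\log\frac{1}{\sqrt{1-a}}. \label{eq:po3}
\end{align}
\end{proposition}
\begin{proof} See Appendix \ref{app:poisson}. \end{proof}

Inequality \eqref{eq:po1} follows from the work of Barbour and Hall \cite{BH}, and \eqref{eq:po2} is due to Romanowska \cite{romanowska}. Inequality \eqref{eq:po3} is Weba's bound \cite{weba} with the constant of \cite{shevtsova}.

\begin{remark}
A reader who accepts Proposition \ref{prop:poisson} from the literature, as is done in \cite{YDJ}, needs only Appendix \ref{app:main}. Appendix \ref{app:poisson} is there to remove the citations. It obtains \eqref{eq:po1} and \eqref{eq:po2} from a single derivative, and \eqref{eq:po3} from an integration by parts and the Stein equation for the normal distribution.
\end{remark}

\section{Implications for group testing algorithms} \label{sec:implications}

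After the $T$ pooled tests, COMP leaves $k+G$ items uncleared. A second stage of $T_2$ individual tests is therefore too short exactly when $G>T_2-k$. Under the assumptions of Theorem \ref{thm:main}, the failure probability of the conservative two-stage algorithm \cite{aldridge} satisfies
\[
\big|\pr(G>T_2-k)-\pr(Z>T_2-k)\big|\le\delta+e^{-Tpq_0}+2(n-k)J
\]
for every $T_2$. Taking the event $\{G=0\}$ instead shows that the probability that COMP alone succeeds is within the same distance of $q^r$.

\section{Conclusion} \label{sec:conc}

For noiseless Bernoulli testing, the negative binomial bound of \cite{YDJ} follows from Poisson approximation of the binomial and one coupling. The coupling uses no property of the gamma distribution beyond its mean, and it gives a smaller bound with one term fewer.

\appendix

\section{Proof of Theorem \ref{thm:main}} \label{app:main}

\begin{proof}
Let $M\sim\po(Tq_0)$ and $\xi=(1-p)^M$, and let $\eta$ be gamma with shape $r$ and rate $Kr$. Then
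\[
0<\xi\le1,\qquad \ep\xi=\ep\eta=1/K.
\]
Since $\pr(\po(y)<j)=\widehat\Gamma(j,y)$ for integers $j\ge1$, we have
\[
J=\int_0^1|\pr(\xi>x)-\pr(\eta>x)|\,dx.
\]
Realise $\xi$ and $\eta$ as non-decreasing functions of one uniform random variable, so that the events $\{\xi>x\}$ and $\{\eta>x\}$ are nested for each $x$. Let $\Pi$ be an independent Poisson process of rate $L$. As $L\eta$ is gamma with shape $r$ and rate $r/\mu=q/(1-q)$, the Poisson mixture $\Pi(\eta)$ has the distribution of $Z$.

Following \cite{YDJ}, introduce $G'$ with $G'\mid\xi\sim\bin(L,\xi)$. By \eqref{eq:mixture}, the same random map produces $G$ from $M_0$ and $G'$ from $M$. Hence \eqref{eq:po2} and \eqref{eq:po3} give
\[
d_{TV}(G,G')\le d_{TV}(M_0,M)\le\delta.
\]
Conditioning on $\xi$ and using \eqref{eq:po1}, which is trivial when $a=1$, gives
\[
d_{TV}(G',\Pi(\xi))\le\ep\xi=e^{-Tpq_0}.
\]
Finally, $\Pi(\xi)$ and $\Pi(\eta)$ differ only if $\Pi$ has a point between $\xi$ and $\eta$. Therefore
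\begin{align*}
d_{TV}(\Pi(\xi),\Pi(\eta))&\le L\,\ep|\xi-\eta|\\
&=2L\,\ep(\xi-\eta)_+&&\mbox{(the means are equal)}\\
&=2L\int_0^1\pr(\eta\le x<\xi)\,dx&&\mbox{(since $\xi\le1$)}\\
&\le2LJ&&\mbox{(the events are nested).}
\end{align*}
Adding the three bounds proves \eqref{eq:new}, and hence \eqref{eq:old}.
\end{proof}

\section{Proof of Proposition \ref{prop:poisson}} \label{app:poisson}

We begin with the first two inequalities. The formula for the derivative of the divergence is that of Adell, Lekuona and Yu \cite[Lemma 3]{ALY}. Finer bounds on this divergence can be found there and in \cite{HR}.

\begin{proof}[Proof of \eqref{eq:po1} and \eqref{eq:po2}]
Write $B_{m,t}$ for a $\bin(m,t)$ random variable. The divergence of $\bin(m,t)$ from $\po(mt)$ is $D(t)=\ep\,\ell_t(B_{m,t})$, where
\[
\ell_t(j)=\log\frac{m!}{(m-j)!\,m^j}+(m-j)\log(1-t)+mt.
\]
Note that $D(0)=0$, and that $\partial_t\ell_t(j)=(j-mt)/(1-t)$ has mean zero under $\bin(m,t)$. So only the binomial weights contribute to $D'(t)$. Differentiating them, and then using $\log y\le y-1$, we get
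\[
D'(t)=m\,\ep\big[\ell_t(B_{m-1,t}+1)-\ell_t(B_{m-1,t})\big]
=m\,\ep\log\frac{m-B_{m-1,t}}{m(1-t)}\le\frac{t}{1-t}.
\]
Thus
\[
D(a)\le-\log(1-a)-a=\int_0^a\frac{t\,dt}{1-t}\le\frac{a^2}{2(1-a)}.
\]
The first inequality in \eqref{eq:pinsker} now gives \eqref{eq:po2}. The second gives \eqref{eq:po1}, because $e^{-D(a)}\ge(1-a)e^a\ge1-a^2$.
\end{proof}

For \eqref{eq:po3} we compare both distributions with normal ones, as in Weba's bound, but we use the next lemma in place of the Berry--Esseen theorem. Its proof is the standard Stein kernel argument (see Cacoullos, Papathanasiou and Utev \cite{CPU}). Adding a uniform variable to obtain a kernel is a device used by Chatterjee \cite{chatterjee} for the symmetric binomial.

\begin{lemma} \label{lem:normal}
Let either $W\sim\bin(m,a)$ with $0<a<1$ and $\lambda=ma$, or $W\sim\po(\lambda)$ with $\lambda>0$ and $a=0$. Put $v=\lambda(1-a)$ and $\beta=a^2+(1-a)^2$. If $U$ is uniform on $(-\frac12,\frac12)$ and independent of $W$, then
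\[
d_{TV}\big(W+U,\ \nor(\lambda,v+\tfrac1{12})\big)\le\sqrt{\frac23}\,\frac{\beta}{\sqrt v}.
\]
\end{lemma}

\begin{proof}
Put $V=W-\lambda+U$, $s^2=v+\frac1{12}$ and $w_j=\pr(W=j)$, and define
\[
\tau(j,u)=s^2+\left(\tfrac12-a-u\right)(j-\lambda)+\tfrac12\left(\tfrac1{12}-u^2\right).
\]
Then $\partial_u\tau(j,u)=-(j-\lambda+u)$. In both cases of the lemma, for every integer $j$,
\[
w_j\,\tau(j,\tfrac12)=(\lambda-aj)w_j=(1-a)(j+1)w_{j+1}=w_{j+1}\,\tau(j+1,-\tfrac12).
\]
So if we integrate by parts in $u$ and sum over $j$ with weights $w_j$, the boundary terms cancel. This shows that, for every Lipschitz function $f$,
\begin{equation} \label{eq:kernel}
\ep[Vf(V)]=\ep[\tau(W,U)f'(V)].
\end{equation}
Since $W-\lambda$ is centred and independent of $U$, and $\beta\ge\frac12$, we also have
\begin{equation} \label{eq:var}
\ep\big(\tau(W,U)-s^2\big)^2=\frac{a^3+(1-a)^3}{3}\,v+\frac1{720}\le\frac{\beta}{3}\,s^2\le\frac23\beta^2s^2.
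\end{equation}

Now let $N\sim\nor(0,s^2)$ have density $\varphi$. Fix a Borel set $A$, let $c=\pr(N\in A)$, and put
\[
f(x)=-\frac{1}{\varphi(x)}\int_x^\infty\big(\II(y\in A)-c\big)\varphi(y)\,dy.
\]
Then $f'(x)-xf(x)/s^2=\II(x\in A)-c$ almost everywhere. For $x>0$ this can be written as
\[
f'(x)=\II(x\in A)-\big[(1-\theta)c+\theta\,\pr(N\in A\mid N>x)\big],
\qquad\theta=\frac{x\,\pr(N>x)}{s^2\varphi(x)}.
\]
Here $0\le\theta\le1$, because $x\,\pr(N>x)\le\ep[N\II(N>x)]=s^2\varphi(x)$. The bracket thus lies in $[0,1]$, and $|f'(x)|\le1$. The same holds for $x<0$ by symmetry, since the integral defining $f$ vanishes when taken over the whole line. Hence $f$ is Lipschitz, and \eqref{eq:kernel}, \eqref{eq:var} and the Cauchy--Schwarz inequality give
\[
|\pr(V\in A)-c|=\left|\ep\left[\left(1-\frac{\tau(W,U)}{s^2}\right)f'(V)\right]\right|
\le\sqrt{\frac23}\,\frac{\beta}{s}\le\sqrt{\frac23}\,\frac{\beta}{\sqrt v}.\qedhere
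\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:po3}]
Let $\lambda=ma$, $s_1^2=\lambda(1-a)+\frac1{12}$ and $s_2^2=\lambda+\frac1{12}$, so that $1<s_2/s_1\le1/\sqrt{1-a}$. The density of $\nor(\lambda,s_1^2)$ exceeds that of $\nor(\lambda,s_2^2)$ exactly on an interval $(\lambda-x,\lambda+x)$. Using $ye^{-y^2/2}\le e^{-1/2}$, the total variation distance between these two distributions is
\[
2\int_{x/s_2}^{x/s_1}\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,dy
\le\frac{2}{\sqrt{2\pi e}}\int_{x/s_2}^{x/s_1}\frac{dy}{y}
\le\frac{2}{\sqrt{2\pi e}}\log\frac1{\sqrt{1-a}}.
\]
Rounding recovers $W$ from $W+U$, so $d$ is at most the distance between the smoothed binomial and the smoothed Poisson. Applying Lemma \ref{lem:normal} to each of them, we obtain
\[
d\le\sqrt{\frac23}\;\frac{a^2+(1-a)^2+\sqrt{1-a}}{\sqrt{ma(1-a)}}+\frac{2}{\sqrt{2\pi e}}\log\frac1{\sqrt{1-a}}.
\]
The first term is at most $2\alpha(a)/\sqrt m$, since $\sqrt{2/3}<0.82<2\times0.4748$.
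\end{proof}

\end{document}
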